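# Approximately Efficient Auctions and Matching Markets with Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who optimizes her price on samples of a buyer's value can lose almost all of her revenue. Deng, Mao, Sivan, Wang, and Wu (2025) showed that the expected *welfare* is nevertheless at least $1/8$ of the optimal revenue. They deduced that sample-based bilateral trade obtains $1/25.2$ of the first-best gains from trade. We ask whether this survives competition, where estimation errors also cause the wrong buyers to be served.

It does. For independent values in any downward-closed environment, the empirical Myerson auction has expected welfare at least **half** of the optimal revenue, for any number of samples fixed in advance. The constant $1/2$ is tight. If the sample sizes are chosen adaptively, or even with hindsight, the fraction is still above $1/6$. Consequently, in every downward-closed matching market, delegating the auction to a random side obtains $1/(2e)$ of the first-best gains from trade with fixed sample sizes, and $1/15.6$ with adaptive ones. The proofs show that a fresh buyer's *empirical virtual value* already covers a constant fraction of the optimal revenue.

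## 1 Introduction

### 1.1 Approximately Efficient Matching Markets

In a matching market, each buyer wants one item, each seller can supply one, and a feasibility constraint determines which trades can take place together. Values and costs are private and independent. A trade creates a surplus equal to the buyer's value minus the seller's cost. The expected total surplus is the *gains from trade*, and its largest possible value, ignoring incentives, is the *first best*.

Myerson and Satterthwaite [MS83] proved that incentive compatibility, individual rationality and budget balance rule out the first best, even with one buyer and one seller. A constant fraction is attainable by letting a random side run its profit-maximizing auction. This was shown for bilateral trade in [DMSW22, Fei22]. For matching markets the mechanism is due to Brustle, Cai, Wu, and Zhao [BCWZ17], and the first constant guarantee relative to the first best is due to Babaioff, Rubinstein, Tan, and Wang [BRTW26]. Bei, Wu, and Zhou [BWZ26] determined its exact guarantee, which is $1/e$.

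### 1.2 Auctions with Sample Access

These results require the side running the auction to know the other side's distributions. Deng, Mao, Sivan, Wang, and Wu [DMSWW25] removed this requirement in bilateral trade. Their seller draws samples, stops when she likes, and posts an empirically optimal price. Her revenue need not approximate the optimal revenue. Their key observation is that the welfare does.

With several buyers, the counterpart of an empirically optimal price is the *empirical Myerson auction*. It computes virtual values from the samples and serves the feasible set with the largest total virtual value. The natural question is the following.

> Does the welfare of the empirical Myerson auction approximate the optimal revenue, regardless of the number of buyers, their distributions, and the number of samples?

Competition adds a source of loss. A lone buyer who clears the price contributes his whole value, even if the seller assigns him a tiny virtual value. In an auction, such a buyer can be displaced by a much less valuable one. Moreover, with many buyers and few samples, many of the empirical distributions will be badly wrong.

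### 1.3 Our Results

The answer is yes (Corollary 3.4).

> In every downward-closed environment with independent values, the expected welfare of the empirical Myerson auction is at least $1/2$ of the optimal revenue if the sample sizes are fixed in advance. It is at least $0.1748$ of the optimal revenue however they are chosen.

One sample per buyer suffices, and no regularity or boundedness is assumed. The constant $1/2$ is tight. We follow the convention that a bid above all of a buyer's samples is its own virtual value. Some convention of this kind is necessary (Proposition 3.5).

The guarantee extends to sellers with costs. This yields our main result (Theorem 3.1): sample-based delegation is a $2e$-approximation to the first best in every downward-closed matching market, and a $15.6$-approximation under adaptive sampling. To our knowledge, no such guarantee was known beyond one buyer and one seller. Even there, the factor in [DMSWW25] is $25.2$, or $8e\approx21.7$ when combined with [BWZ26]. As in [DMSWW25], approximate optimization causes only a proportional loss.

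We also show that sample access has a real cost. The factor $e$ for known distributions becomes at least $4$. We do not close the gap between $4$ and $2e$, and we do not determine the best constant for adaptive sampling.

The main step is a single-buyer statement (Theorem 4.1). It says that the observation of [DMSWW25] remains true when the buyer's value is replaced by his empirical virtual value, which can be far smaller. For fixed sample sizes, this follows from a classical identity for uniform order statistics. That argument breaks down under adaptive stopping. There we condition on the highest sample and control the others by a reverse submartingale and a comparison with a queue.

### 1.4 Further Related Work

**Two-Sided Markets.** With known distributions, the best mechanism obtains half of the first best, in bilateral trade [LQRW26] and in matching markets [BLWZ26]. Learning gains from trade from samples is studied for small markets in [BFN24] and for regular bilateral instances in [SLW26]. Single-sample guarantees are known for the easier objective of total welfare [DFLLR21], and for bilateral gains from trade under stochastic dominance [BGG20]. In those works the designer controls the sampling, and incentives hold under the true distributions. We follow [DMSWW25], where one side controls the sampling and acts on its empirical beliefs.

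**Empirical Myerson Auctions.** Variants of this auction are central to the study of the sample complexity of revenue maximization [CR14, DHP16, GN17, GHZ19]. Those revenue guarantees require bounded values or a tail condition, together with sufficiently many samples. Treating very high bids as their own virtual values goes back to Cole and Roughgarden [CR14], who also discard the largest samples. We discard none.

## 2 Preliminaries

### 2.1 Matching Markets

There are finitely many buyers $i$, with values $v_i\sim F_i$, and finitely many sellers $j$, with costs $c_j\sim G_j$. All types are independent and nonnegative, and have finite means. The feasible outcomes form a nonempty family $\mathcal F$ of buyer–seller matchings that is closed under taking subsets. The first best is
$$\mathtt{FB}=\mathbb E\Big[\max_{M\in\mathcal F}\sum_{(i,j)\in M}(v_i-c_j)\Big].$$
A *downward-closed auction* is the special case in which every buyer has his own seller, of cost zero. Gains from trade are then the buyers' welfare. We write $x^+=\max(x,0)$.

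Given nondecreasing *scores* $g_i:\mathbb R\to\mathbb R\cup\{-\infty\}$, the *scoring auction* selects
$$M\in\arg\max_{M'\in\mathcal F}\sum_{(i,j)\in M'}\big(g_i(v_i)-c_j\big),$$
breaking ties by a fixed order on $\mathcal F$. A matched buyer pays the infimum of the bids at which he would be matched. We use the following stable-partner property [BRTW26, BWZ26], which also shows that truthful bidding is dominant.

**Lemma 2.1.** *In a scoring auction, raising a matched buyer's bid or lowering a matched seller's cost does not change the selected matching. Every selected edge has $g_i(v_i)\ge c_j$.*

*Proof.* Such a change adds the same nonnegative amount to all matchings containing that agent and leaves the others unchanged. An edge of negative weight could be deleted to obtain a better feasible matching. ∎

Let $\mathtt{SPro}$ be the largest expected profit, meaning payments minus costs, that the sellers can jointly obtain. Here they know their costs and the distributions $F_i$, and may use any auction that is Bayesian incentive compatible and interim individually rational for the buyers. This profit is attained by the scoring auction whose scores are the true ironed virtual values ([Mye81]; see [BWZ26, Proposition 2.1]). Define $\mathtt{BPro}$ symmetrically for buyers running a procurement auction.

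### 2.2 Scoring with Sample Access

For each buyer $i$, the sellers have a stream of i.i.d. samples from $F_i$. The streams are independent of the actual types. The sellers choose a finite sample size $t_i\ge1$, choose a score $g_i$ that fits the first $t_i$ samples in the sense below, and run the scoring auction. The costs, streams and choices are jointly independent of the buyers' actual values.

Sampling is *fixed* if the sample sizes and costs are jointly independent of the streams. Otherwise it is *adaptive*. Adaptive sample sizes may depend on the entire streams, so they need not be stopping times.

**Definition 2.2 ($\gamma$-EO scores).** Let $\gamma\in(0,1]$. A nondecreasing score $g$ is *$\gamma$-EO* (empirically optimal) for samples $x_1,\dots,x_t$ at cost $c$ if:

1. $g(v)\le v$ for all $v$, with equality whenever $v\ge\max_l x_l$.
2. For every price $p>c$,
$$\sum_{l:\,x_l\ge p}\big(g(x_l)-c\big)^+\ \ge\ \gamma\,(p-c)\,\big|\{l:x_l\ge p\}\big|.$$

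The sellers' strategy is $\gamma$-EO if every $g_i$ is $\gamma$-EO at every realized cost $c_j$. We denote its expected gains from trade by $\mathtt{SellerSample}$.

The second condition asks the score to credit each top group of samples with a $\gamma$-fraction of the profit that a posted price would extract from it.

The definition includes the strategies of [DMSWW25]. Suppose that a lone seller posts a price $r$ whose empirical profit is positive and at least $\gamma$ times the maximum. This is the scoring auction with $g(v)=v$ for $v\ge r$ and $g(v)=-\infty$ otherwise. The first condition holds because $r\le\max_l x_l$. The second is immediate for $p\ge r$, and follows from the choice of $r$ for $p<r$.

Our main example is the *empirical virtual value* $\hat\varphi$. Sort the samples as $x_{(1)}\ge\dots\ge x_{(t)}$. Let $R$ be the least concave function on $[0,t]$ lying above $(0,0)$ and the points $(k,kx_{(k)})$. Set
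$$\hat\varphi(v)=\begin{cases}v& v\ge x_{(1)},\\ R(k)-R(k-1)& x_{(k)}\le v<x_{(k-1)},\\ -\infty& v<x_{(t)}.\end{cases}$$
The *empirical Myerson auction* uses these scores. It is an optimal auction for the product of the empirical distributions [Mye81, Elk07]. The next two facts are proved in Appendices A.1 and A.2.

**Lemma 2.3.** *The score $\hat\varphi$ is $1$-EO at every cost.*

We have described the sellers as a single firm. They can also be separate agents with private costs.

**Proposition 2.4.** *Fix the samples. The empirical Myerson auction admits payments to the sellers with the following properties. On each trade, the seller receives at least her reported cost and at most the buyer's payment. Whatever the other sellers report, truthful reporting maximizes a seller's expected utility under the buyers' empirical distributions.*

When the buyers run the auction, negate all types and exchange the two roles. This defines their $\gamma$-EO strategies and the quantity $\mathtt{BuyerSample}$.

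## 3 Main Result

**Theorem 3.1.** *In any downward-closed matching market, let both sides use $\gamma$-EO strategies. Then*
$$\frac{\mathtt{SellerSample}+\mathtt{BuyerSample}}2\ \ge\ \begin{cases}\dfrac{\gamma}{2e}\,\mathtt{FB}&\text{under fixed sampling},\\[2ex] \dfrac{\gamma}{15.6}\,\mathtt{FB}&\text{under adaptive sampling}.\end{cases}$$

Following [DMSWW25], we use the profits under known distributions as an intermediate benchmark.

**Lemma 3.2** ([BWZ26, inequality (1)]). *Every market of Section 2.1 satisfies $\mathtt{SPro}+\mathtt{BPro}\ge\frac2e\,\mathtt{FB}$.*

Our main technical result compares the sample-based mechanisms with these profits. From now on, let
$$\alpha=\tfrac12\ \text{ under fixed sampling},\qquad \alpha=\frac{4+14e^{-9/7}}{45}>0.1748\ \text{ under adaptive sampling}.$$

**Theorem 3.3.** *For all $\gamma$-EO strategies,*
$$\mathtt{SellerSample}\ge\alpha\gamma\,\mathtt{SPro}\qquad\text{and}\qquad\mathtt{BuyerSample}\ge\alpha\gamma\,\mathtt{BPro}.$$

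We prove it in Section 4.

*Proof of Theorem 3.1.* By Theorem 3.3 and Lemma 3.2, the average is at least $\alpha\gamma\,\mathtt{FB}/e$. Finally, $e/0.1748<15.6$. ∎

For auctions we also obtain a tail bound.

**Corollary 3.4.** *Consider a downward-closed auction with optimal revenue $\mathtt{Rev}$, and a $\gamma$-EO strategy. Let $\mathtt{Wel}$ be the expected welfare given the chosen scores. Then $\mathbb E[\mathtt{Wel}]\ge\alpha\gamma\,\mathtt{Rev}$. For every $\delta>0$, the probability that $\mathtt{Wel}<\delta\gamma\,\mathtt{Rev}$ is at most $2\delta$ under fixed sampling and at most $7\delta$ under adaptive sampling.*

The following limits are proved in Appendix A.3.

**Proposition 3.5.** *Consider the empirical Myerson auction with fixed sampling.*

1. *The constant $1/2$ in Theorem 3.3 and Corollary 3.4 cannot be increased.*
2. *For every $\eta>0$, there is a market with $\mathtt{FB}>0$ in which, for suitable sample sizes, both $\mathtt{SellerSample}$ and $\mathtt{BuyerSample}$ are at most $(\frac14+\eta)\mathtt{FB}$.*
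3. *If bids above the highest sample are instead rounded down to it, the welfare can be an arbitrarily small fraction of $\mathtt{Rev}$, even with one item and two buyers.*

## 4 Sample-Based Scores Approximate Optimal Revenue

Theorem 3.3 reduces to a statement about one buyer.

**Theorem 4.1.** *Let $F$ be a distribution on $\mathbb R$ with finite mean. Let $p>c$, and let $I$ be $[p,\infty)$ or $(p,\infty)$, with $F(I)>0$. Let $t$ be a random sample size, and let $g$ be a random score that is $\gamma$-EO at cost $c$ for the first $t$ samples of an i.i.d. stream from $F$. Define*
$$Z=\frac{\int_I\big(g(v)-c\big)^+\,dF(v)}{\gamma\,(p-c)\,F(I)}.$$

1. *If $t$ is independent of the stream, then $\Pr[Z<\delta]\le\delta$ for $0<\delta\le1$.*
2. *In general, $\Pr[Z<\delta]\le\frac79\ln\frac1{1-5\delta/2}$ for $0<\delta<\frac25$.*

*In particular, $\mathbb E[Z]\ge\alpha$, with the value of $\alpha$ for fixed sampling in case 1 and for adaptive sampling in case 2.*

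*Proof of Theorem 3.3 assuming Theorem 4.1.* We treat the sellers. The buyers' case follows by negating types, since Theorem 4.1 allows negative values.

Let $M^*$ be the matching selected by the optimal auction for the true distributions. Fix the costs and the values $v_{-i}$ of the buyers other than $i$. By Lemma 2.1, the bids at which $i$ is matched in $M^*$ form a half-line $I_i$, possibly empty, on which his partner $j(i)$ is constant. He pays its endpoint $p_i$. Treating empty half-lines as contributing zero, we have
$$\mathtt{SPro}=\sum_i\mathbb E\big[(p_i-c_{j(i)})\,F_i(I_i)\big].\tag{1}$$

Let $M$ be the matching selected with the sample-based scores, at the same types. The edges of $M^*$ with $g_i(v_i)>c_j$ form a feasible matching. Since $g_i(v_i)\le v_i$ and $M$ maximizes the total score,
$$\sum_{(i,j)\in M}(v_i-c_j)\ \ge\sum_{(i,j)\in M}\big(g_i(v_i)-c_j\big)\ \ge\ \sum_i\mathbf 1[v_i\in I_i]\,\big(g_i(v_i)-c_{j(i)}\big)^+.\tag{2}$$

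In the $i$-th term, condition on the costs and on $v_{-i}$. This fixes $I_i$ and $c_{j(i)}$. Buyer $i$'s stream is still i.i.d. from $F_i$, and $v_i$ is independent of $g_i$. Under fixed sampling, $t_i$ is still independent of the stream.

By Theorem 4.1, the conditional expectation of this term is at least $\alpha\gamma\,(p_i-c_{j(i)})F_i(I_i)$. If $p_i\le c_{j(i)}$ or $F_i(I_i)=0$, the same bound is trivial. Summing over $i$ and using (1) completes the proof. ∎

*Proof of Corollary 3.4 assuming Theorem 4.1.* The bound on the mean is Theorem 3.3. For the tail, assume $\mathtt{Rev}>0$. By (1) and (2), $\mathtt{Wel}/(\gamma\,\mathtt{Rev})$ is at least a weighted average $\bar Z$ of variables $Z$ from Theorem 4.1. These are indexed by $(i,v_{-i})$, and the weights do not depend on the samples.

Each of them satisfies $\Pr[Z<s]\le Ks$ for all $s>0$, with $K=1$ under fixed sampling and $K=7/2$ under adaptive sampling. For the latter, the bound in Theorem 4.1 is convex, vanishes at $0$, and is below $1$ at $s=2/7$. Hence $\mathbb E(2\delta-Z)^+\le2K\delta^2$. As in the usual argument for averaging $p$-values [Men94], the inequalities of Markov and Jensen give
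$$\Pr[\bar Z<\delta]\le\mathbb E(2\delta-\bar Z)^+/\delta\le2K\delta.\qquad∎$$

**Remark.** A bound on scores, rather than values, is unavoidable. We adapt the tight example of [BWZ26]. Let $\mu=\mathbb E[\hat\varphi(v)^+]$ for one buyer and one sampling rule. Take $m$ independent copies, and add a buyer of constant value $m(\mu+\eta)$. Allow any set of copies to be served, or the added buyer alone. By the law of large numbers, the added buyer wins with probability tending to one, so the welfare is $m(\mu+\eta+o(1))$. The optimal revenue is at least $m$ times that of one copy. Thus any welfare guarantee for all downward-closed auctions implies the same guarantee for $\mu$.

We prove Theorem 4.1 in three steps.

1. We restate it as a question about monotone functions and uniform random points (Section 4.1).
2. We answer that question for a fixed number of points (Section 4.2).
3. We answer it for all numbers of points simultaneously (Section 4.3).

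### 4.1 Reduction to Quantiles

Let $Q:(0,1)\to I$ be a nonincreasing quantile function of $F$ conditioned on $I$. The successive samples that land in $I$ can be written as $Q(U_1),Q(U_2),\dots$, using extra randomness at atoms. Here the $U_l$ are i.i.d. uniform on $(0,1)$ and independent of the positions of these samples in the stream. Define
$$w(u)=\frac{Q(u)-c}{\gamma(p-c)},\qquad h(u)=\frac{\big(g(Q(u))-c\big)^+}{\gamma(p-c)}.$$
Then $w\ge1$ is deterministic, nonincreasing and integrable, and $Z=\int_0^1h$.

**Definition 4.2.** For $n\ge1$, a nonincreasing function $h:(0,1)\to[0,\infty)$ is *$n$-admissible* if
$$h=w\ \text{ on }\ \big(0,\min_{l\le n}U_l\big]\qquad\text{and}\qquad\sum_{l\le n}h(U_l)\ge n.$$

**Lemma 4.3.** *Let $n$ be the number of the first $t$ samples that lie in $I$. If $n=0$, then $Z\ge1$. Otherwise $h$ is $n$-admissible.*

*Proof.* If $n=0$, every value in $I$ exceeds all the samples, so $h=w\ge1$.

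Otherwise the highest sample is $Q(\min_{l\le n}U_l)$, and the first condition of Definition 2.2 gives the first requirement. Let $p'\ge p$ be the lowest sample in $I$. The samples that are at least $p'$ are exactly those in $I$. The second condition of Definition 2.2 at price $p'$ therefore gives the second requirement. ∎

### 4.2 Fixed Sample Sizes

We use the following identity of Daniels [Dan45], which is also the basis of Simes' test [Sim86].

**Lemma 4.4.** *If $U_{(1)}\le\dots\le U_{(n)}$ are the order statistics of $n\ge1$ independent uniform variables on $(0,1)$, then $\rho_n=\min_k nU_{(k)}/k$ is uniform on $(0,1)$.*

*Proof of Theorem 4.1, part 1.* The number $n$ in Lemma 4.3 is independent of the $U_l$, so we may condition on it. If $n=0$, then $Z\ge1$.

Let $n\ge1$. For $z\ge0$, the set $\{h>z\}$ is an interval starting at $0$, possibly empty. If it contains $k\ge1$ of the points $U_1,\dots,U_n$, its length is at least $U_{(k)}\ge\rho_nk/n$. Integrating over $z$ gives
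$$Z=\int_0^1h\ \ge\ \frac{\rho_n}n\sum_{l\le n}h(U_l)\ \ge\ \rho_n.$$
By Lemma 4.4, $\Pr[Z<\delta]\le\delta$, and hence $\mathbb E[Z]\ge1/2$. ∎

### 4.3 Adaptive Sample Sizes

The preceding argument gives nothing under adaptive stopping. For every $\delta>0$, the Borel–Cantelli lemma shows that $U_n<\delta/n$ infinitely often. Thus $\inf_n\rho_n=0$ almost surely.

We must now use the first requirement of admissibility. The highest sample fixes $h$ to its left and caps $h$ to its right. The next lemma will control how much the remaining samples can contribute under this cap.

Let $V_1,V_2,\dots$ be i.i.d. uniform on $(0,1)$, and let $N_m(x)=|\{l\le m:V_l\le x\}|$. For $n\ge1$, define
$$D_n=\max_{0\le x\le1}\Big(N_{n-1}(x)-\tfrac52\,nx\Big),\qquad X_n=\frac{1+D_n}n.$$

**Lemma 4.5.** *For every $b>0$,*
$$\sum_{i\ge1}\Pr\Big[\exists\,n\ge i:\ X_n\ge\frac1b\Big]\ \le\ \frac{35}{18}\,b.$$

*Proof.* **A reverse submartingale.** Let $\mathcal G_n$ be generated by the unordered set $\{V_1,\dots,V_{n-1}\}$ and the sequence $V_n,V_{n+1},\dots$. These $\sigma$-fields decrease with $n$, and $X_n$ is $\mathcal G_n$-measurable. Fix $x$ and write $f=N_n(x)/n\in[0,1]$. By exchangeability,
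$$\mathbb E\Big[\frac{1+N_{n-1}(x)}n\ \Big|\ \mathcal G_{n+1}\Big]=f+\frac{1-f}n\ \ge\ f+\frac{1-f}{n+1}=\frac{1+N_n(x)}{n+1}.$$
Subtracting $\frac52x$ and taking the supremum over rational $x$ gives $\mathbb E[X_n\mid\mathcal G_{n+1}]\ge X_{n+1}$.

For any $i\ge1$ and real $z$, the sequence $(iX_n-z+\frac12)^+$, $n\ge i$, is therefore a nonnegative reverse submartingale. Doob's maximal inequality yields
$$\Pr[\exists\,n\ge i:\ iX_n\ge z]\ \le\ 2\,\mathbb E\big(D_i-z+\tfrac32\big)^+.\tag{3}$$

**Comparison with a queue.** Let $\Gamma_0=0,\Gamma_1,\Gamma_2,\dots$ be the partial sums of independent exponential variables of mean one. Put
$$D=\sup_{k\ge0}\big(k-\tfrac52\Gamma_k\big).$$
The order statistics of $V_1,\dots,V_{i-1}$ have the law of $T=(\Gamma_k/\Gamma_i)_{1\le k<i}$, and $T$ is independent of $\Gamma_i$. Hence $\mathbb E[\Gamma_k\mid T]=iT_k$. With $T_0=0$, the variable $D_i$ has the law of
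$$\max_{0\le k<i}\big(k-\tfrac52\,iT_k\big)\ \le\ \mathbb E[D\mid T].$$
By Jensen's inequality, (3) remains valid with $D$ in place of $D_i$.

The variable $D$ is the stationary waiting time in a queue with Poisson arrivals of rate $2/5$ and unit service times. By the Pollaczek–Khinchine formula [Asm03, Chapter VIII], it is distributed as a sum of $L$ independent uniform variables on $(0,1)$. Here $L$ is independent of the summands and $\Pr[L=k]=\frac35(\frac25)^k$ for $k\ge0$. Since $\mathbb E[L]=\frac23$ and $\mathbb E[L(L-1)]=\frac89$,
$$\mathbb E[D^2]=\frac13\cdot\frac23+\frac14\cdot\frac89=\frac49.$$

**Summation.** The function $H(z)=\min\{1,\,2\,\mathbb E(D-z+\frac32)^+\}$ is nonincreasing. The $i$-th probability in the lemma is at most $H(i/b)$, and
$$\sum_{i\ge1}H(i/b)\le b\int_0^\infty H\le b\Big(\frac32+\int_0^\infty2\,\mathbb E(D-a)^+\,da\Big)=b\Big(\frac32+\mathbb E[D^2]\Big)=\frac{35}{18}\,b.\qquad∎$$

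*Proof of Theorem 4.1, part 2.* Fix $0<\delta<2/5$. Let $W(u)=\int_0^uw$. Whenever $W(u)<\delta$, define
$$b(u)=\frac{w(u)}{1-\frac52\big(\delta-W(u)\big)}>0.$$

For each index $i$, delete $U_i$ from the sequence $(U_l)$, and subtract $U_i$ modulo $1$ from the remaining terms. The resulting sequence is i.i.d. uniform and independent of $U_i$. Let $D_n^{i}$ and $X_n^{i}$ be the variables of Lemma 4.5 for this sequence. Define the event
$$E_i=\Big\{W(U_i)<\delta\ \text{ and }\ X_n^{i}\ge1/b(U_i)\text{ for some }n\ge i\Big\}.$$

We claim that $Z<\delta$ implies some $E_i$, almost surely. By Lemma 4.3, $h$ is then $n$-admissible for some $n\ge1$. Let $u=U_i$ be the smallest of $U_1,\dots,U_n$, so that $i\le n$. Since $h=w$ on $(0,u]$, we have
$$W(u)<\delta\qquad\text{and}\qquad\int_u^1h<\delta-W(u).$$
The first $n-1$ terms of the shifted sequence are exactly the numbers $U_l-u$ with $l\le n$ and $l\ne i$.

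On $(u,1)$ we have $h\le w(u)$. For $0\le z<w(u)$, the set $\{u'>u:h(u')>z\}$ is an interval starting at $u$, of some length $\ell(z)$. By the definition of $D^i_n$, it contains at most $\frac52n\ell(z)+D_n^{i}$ of the points $U_1,\dots,U_n$. Integrating over $z$ gives
$$\sum_{l\le n,\ l\ne i}h(U_l)\ \le\ \frac52\,n\int_u^1h+w(u)\,D_n^{i}.$$
Adding $h(U_i)=w(u)$ and using admissibility, we obtain
$$n\ \le\ \frac52\,n\big(\delta-W(u)\big)+w(u)\big(1+D_n^{i}\big).$$
This rearranges to $X_n^{i}\ge1/b(u)$, which proves the claim.

Now take a union bound and condition on $U_i$ in the $i$-th term. By Lemma 4.5,
$$\Pr[Z<\delta]\ \le\int_{\{W<\delta\}}\sum_{i\ge1}\Pr\Big[\exists\,n\ge i:X_n\ge\frac1{b(u)}\Big]\,du\ \le\ \frac{35}{18}\int_{\{W<\delta\}}b(u)\,du.$$
Since $W(1)\ge1>\delta$, the substitution $s=W(u)$ turns the right-hand side into
$$\frac{35}{18}\int_0^\delta\frac{ds}{1-\frac52(\delta-s)}=\frac79\ln\frac1{1-5\delta/2}.$$

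Finally, integrate the resulting lower bound on $\Pr[Z\ge\delta]$, substituting $x=1-5\delta/2$:
$$\mathbb E[Z]\ \ge\ \frac25\int_{e^{-9/7}}^1\Big(1+\frac79\ln x\Big)\,dx=\frac{4+14e^{-9/7}}{45}.\qquad∎$$

## A Omitted Proofs

### A.1 Proof of Lemma 2.3

Write $s_k=R(k)-R(k-1)$, and read $ax_{(a)}$ as $0$ when $a=0$. The slopes $s_k$ are nonincreasing, and $s_1=x_{(1)}$. If $[a,b]$ is the maximal linear piece of $R$ containing $[k-1,k]$, then
$$s_k=\frac{bx_{(b)}-ax_{(a)}}{b-a}\le x_{(b)}\le x_{(k)}.$$
Thus $\hat\varphi$ is nondecreasing and satisfies the first condition of Definition 2.2.

Suppose that positions $a+1,\dots,b$ form a maximal block of equal samples. For $a<k<b$, the point $(k,kx_{(k)})$ lies on or below the chord between the points at $a$ and $b$. So $R$ is linear on $[a,b]$, and $\hat\varphi(x_{(k)})=s_k$ holds for all $k$, even with ties. Consequently,
$$\sum_{l\le k}\hat\varphi(x_{(l)})=R(k)\ge kx_{(k)},\quad\text{with equality if }k=t\text{ or }s_k>s_{k+1}.\tag{4}$$
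Taking $k$ to be the number of samples that are at least $p$, and subtracting $kc$, gives the second condition with $\gamma=1$. ∎

### A.2 Proof of Proposition 2.4

We average the usual threshold payments. See [BCWZ17] for related transformations under known distributions.

For a matched seller $j$, let $\tau_j(v,c)$ be the supremum of the reports at which she is matched. If her partner is $i$, Lemma 2.1 gives $c_j\le\tau_j(v,c)\le\hat\varphi_i(v_i)$. Paying her $\tau_j$ would make truthful reporting dominant.

Let $J$ be the multiset of buyer $i$'s samples $x$ such that he is matched at the profile $(x,v_{-i},c)$. At each of these profiles his partner is $j$. Pay her the average of $\tau_j(x,v_{-i},c)$ over $x\in J$. If $J$ is empty, give her the buyer's payment, which is at least $c_j$ because $\hat\varphi_i(v)\le v$.

If $|J|=k\ge1$, then $J$ consists of the $k$ highest samples, and either $k=t_i$ or $s_k>s_{k+1}$. The buyer pays $x_{(k)}$. By (4), this is the average of $\hat\varphi_i$ over $J$. The seller's payment therefore lies between $c_j$ and the buyer's payment.

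Finally, fix all cost reports and draw the values from the product of the empirical distributions. Conditional on $v_{-i}$, the averaging preserves seller $j$'s expected payment from trades with $i$. Summing over $i$ shows that her expected utility at every report is the same as under threshold payments. ∎

### A.3 Proof of Proposition 3.5

**Part 1.** Take one buyer with value uniform on $[1,1+\eta]$, cost zero, and one sample. He is served exactly when his value is at least the sample. The welfare is at most $(1+\eta)/2$, while $\mathtt{Rev}\ge1$.

**Part 2.** Start with one buyer and one seller, and let $m$ be large. The value is uniform on $[1,1+2^{-m-2}]$. The cost is $1-Y$, where $Y\in\{1,\frac12,\dots,2^{-m}\}$ satisfies
$$\Pr[Y=1]=\tfrac32\,2^{-m},\qquad\Pr[Y\ge2^{-k}]=2^{k-m}\quad(1\le k\le m).$$
Then $\mathtt{FB}\ge\mathbb E[Y]\ge(m-1)2^{-m-1}$.

Give the seller one sample. She trades with probability $1/2$, independently of her cost. Hence $\mathtt{SellerSample}\le(\frac12+o(1))\mathtt{FB}$ as $m\to\infty$.

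For the buyer, price $0$ earns at least $\frac32\,2^{-m}$, and every other price in the seller's support earns at most $\frac54\,2^{-m}$. Give him enough samples that, with probability at least $1-2^{-m}$, price $0$ is the unique empirical optimum for all of his values. In bilateral trade the empirical Myerson auction posts such a price. Indeed, in the seller's notation, a unique maximizer $k$ of $k(x_{(k)}-c)$ separates the slopes above $c$ from those below $c$. Thus $\mathtt{BuyerSample}=O(2^{-m})=o(\mathtt{FB})$.

Now add a disjoint, independent copy with types reflected by $x\mapsto2-x$ and the roles exchanged. The first best doubles, and each of the two mechanisms obtains at most $\frac14+o(1)$ of it.

**Part 3.** Sell one item of cost zero, with one sample per buyer. Buyer 1 has value $m^2$ with probability $1/m$, and value $1$ otherwise. Buyer 2 has value $2$. Then $\mathtt{Rev}\ge m$.

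With probability $1-1/m$, buyer 1's sample is $1$. His score is then at most $1$, so buyer 2 always wins and the welfare is $2$. In the remaining case, the expected welfare is at most $m+2$. The overall expected welfare is at most $3$. ∎
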